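# BAMA: Backtracking and the Limits of Amortized Metropolis Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized Metropolis adjustment (AMA), the technique behind AMAGOLD, makes a cheap but biased Markov chain exact by applying one Metropolis-Hastings (M-H) test to many steps. We ask how many evaluations of the target this idea can save without slowing convergence. Suppose that one step violates detailed balance by about $\delta$. We prove that the worst-case saving of AMA, measured by spectral gap per evaluation, is $\Theta(1/\delta)$. The limit holds for every trajectory length, even on an example where the test almost never rejects. We then show that the saving can be improved quadratically, and no further. A new exact sampler, BAMA, returns to the last acceptable state of a badly failed trajectory. It saves a factor $\Omega(\delta^{-2}/\log^2(1/\delta))$ on arbitrary state spaces, with no smoothness or convexity assumptions. No exact sampler can guarantee more than $O(\delta^{-2})$. For skew-reversible proposals the quadratic improvement is impossible.

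## 1 Introduction

In many applications of Markov chain Monte Carlo (MCMC), moving is cheap and evaluating the target is expensive. A move may use a minibatch or a coarse model, while the energy requires the full dataset or an accurate simulation. The M-H test that removes the bias of the cheap move then dominates the running time.

Zhang, Cooper and De Sa (2020a) address this with *amortized Metropolis adjustment*: run $T$ proposal steps, then accept or reject the whole trajectory. They prove that the resulting chain is exact, and they compare their instance of it, AMAGOLD, with a full-batch chain that is amortized in the same way. For amortization itself they offer a heuristic: it should work well when rejections are rare, and hence when the proposal is nearly reversible or nearly skew-reversible.

Testing $T$ times less often is a true saving only if each iteration makes $T$ steps' worth of progress. In this paper, we determine how large that saving can be, up to logarithmic factors. Let $\delta$ bound the size of the log acceptance ratio of one step, and let $\mu$ bound its conditional mean, which we call the *drift*. AMA turns out to be limited by the drift, which can be as large as $\delta$. The intrinsic limit is set by the variance $\delta^2$ (Table 1).

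| Sampler | Proposal | Worst-case saving |
|---|---|---|
| AMA, best length | nearly reversible | $\Theta(1/\delta)$ |
| AMA, best length | nearly reversible, drift at most $\mu\in[\delta^2,\delta]$ | $\Theta(1/\mu)$ |
| BAMA | nearly reversible | $\Omega(\delta^{-2}/\log^2(1/\delta))$ |
| Any exact sampler | nearly reversible | $O(\delta^{-2})$ |
| Any exact sampler | nearly skew-reversible | $O(\delta^{-1}\log(1/\delta))$ |

*Table 1: Spectral gap per energy evaluation, relative to testing every step.*

Our contributions are the following.

- We construct an example on which no trajectory length lets AMA gain more than $O(1/\mu)$, and we show that this bound is tight. The example also defeats every rule that selects a state from one trajectory of a given length.
- We introduce *Backtracking Amortized Metropolis Adjustment* (BAMA). With at most two evaluations on average, one iteration matches $\tilde\Omega(\delta^{-2})$ individually tested steps, up to a universal constant in the Dirichlet form. The tested chain can reject at rate $\delta$, so BAMA can look at the target far less often than that chain rejects.
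- We prove that the exponent $2$ is optimal among all exact samplers, and that it is at most $1$ for skew-reversible proposals.

## 2 Related Work

When the proposal is reversible for an approximate target, AMA is the surrogate transition method of Liu (2001), a multi-step relative of delayed acceptance (Christen and Fox, 2005). Lykkegaard et al. (2023) randomize its length. Garriga-Alonso and Fortuin (2021) apply deferred tests to other stochastic gradient integrators.

Quantitative analyses of multi-step proposals have relied on structure. Norton and Fox (2016) tune the length of autoregressive proposals in a high-dimensional limit. Kutri and Scheichl (2026) bound the warm-start mixing time of a localized surrogate method for strongly log-concave targets. Kim and Rao (2026) study a different question, namely when an M-H kernel inherits a spectral gap from a reversible proposal. We know of no earlier result that determines the saving from amortization for general chains.

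BAMA keeps one acceptance variable across several decisions. This device appears in extra chance and sequential proposal methods (Campos and Sanz-Serna, 2015; Park and Atchadé, 2020), and in the persistent uniform of Neal (2020), recently analyzed by Bou-Rabee (2026). Those methods evaluate the target at each candidate as they move forward. BAMA skips the intermediate states and occasionally searches backward.

Lower bounds for subsampled MCMC typically count data accesses or stochastic gradients (Johndrow et al., 2020; Zhang et al., 2020b; Chen et al., 2026). Ours count exact energy evaluations and treat the proposal as free.

The proofs borrow three classical ideas: the extension of Maharam (1964), Hardy inequalities built from the geometric mean of two supersolutions (Devyver et al., 2014; Keller et al., 2018), and the exponential perturbation method of Davies (1987). We prove the versions we need.

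## 3 Preliminaries

The target is $\pi\propto e^{-U}$ on a standard Borel space $\Theta$. A *proposal step* from $x$ returns a state $Y$ and a real number $\rho$, without evaluating $U$. Its *defect* is
$$\ell=U(x)-U(Y)+\rho .$$
We require $e^\ell$ to be a valid M-H ratio. That is, for $X\sim\pi$ and all measurable $\Phi\ge0$,
$$\mathbf E\,\Phi(Y,X,-\ell)=\mathbf E\big[e^{\ell}\,\Phi(X,Y,\ell)\big].\tag{1}$$

This holds for a kernel $P(x,y;\zeta)$ driven by an independent minibatch $\zeta$, with $\rho=\log\frac{P(y,x;\zeta)}{P(x,y;\zeta)}$, whenever $\ell$ is almost surely finite. It also holds for an untested outer loop of reversible AMAGOLD on $\mathbb R^d$, where $\rho$ is the energy accumulator (Zhang et al., 2020a, Appendix C).

The *baseline chain* $\bar G$ accepts each step with probability $\min(1,e^\ell)$. AMA with length $t$ takes $t$ steps and accepts with probability $\min(1,e^{L_t})$, where $L_t=\ell_1+\dots+\ell_t$. The energies telescope, so this costs one new evaluation of $U$.

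**Assumption 1.** For some $\delta\le 1/4$ and every $x$, we have $\mathbf E_x\cosh(\ell/\delta)\le2$.

We say that the proposal has *drift at most $\mu$* if $|\mathbf E_x\ell|\le\mu$ for all $x$. Under Assumption 1 one can always take $\mu=\sqrt2\,\delta$.

Assumption 1 holds whenever $|\ell|\le\delta$. An example is a surrogate chain whose energy error changes by at most $\delta$ per move. It also holds for AMAGOLD with uniformly bounded stochastic gradients, with $\delta=O(\epsilon)$ as the step size $\epsilon\to0$, because $|\ell|$ is then at most a constant times the length of the path.

For a $\pi$-invariant kernel $G$, let $\mathcal E_G(f)=\langle f,(I-G)f\rangle_\pi$ and
$$\gamma(G)=\inf\{\|(I-G)f\|_\pi:\ \pi f=0,\ \|f\|_\pi=1\}.$$
For reversible $G$ this is the usual spectral gap $\inf_f\mathcal E_G(f)/\mathrm{Var}_\pi f$. In general it is the gap of Chatterjee (2023). Write $\bar\gamma=\gamma(\bar G)$.

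A sampler *guarantees saving $S$* on a class of instances if, for some $q>0$, on every instance it uses at most $q$ expected evaluations per stationary iteration and has gap at least $Sq\bar\gamma$. Table 1 concerns instances with $\bar\gamma\le\delta^2$. This restriction ensures that the baseline has not already mixed within the horizons being compared.

## 4 The Limit of Amortized Metropolis Adjustment

Our example is a trap at the top of a long slope. Fix $\mu,p\in(0,1/4]$ and let $\Theta=\{0,\dots,n\}$. From $0$, the proposal moves to $1$ with probability $p$ and otherwise stays. From $j\ge1$, it moves to $j-1$ with probability $1/4$ and to $\min(j+1,n)$ otherwise. It is reversible for the weights
$$\tilde\pi(0)=1,\qquad \tilde\pi(j)=4p\,3^{j-1}\quad(j\ge1).$$
The target has a slightly different slope: $\pi(j)\propto\tilde\pi(j)e^{-\mu j}$. A move from $x$ to $y$ has defect $\mu(x-y)$, so Assumption 1 holds for every $\delta\in[\mu,1/4]$ and the drift is at most $\mu$.

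**Theorem 1.** *Fix $\mu,p\in(0,1/4]$ and an integer $T\ge1$. For all large $n$, the baseline satisfies $p/11\le\bar\gamma\le2p$, and the following hold.*

*(a) AMA with any length, fixed or drawn independently, has gap at most $64p/\mu$. Its stationary rejection probability is at most $3\mu$.*

*(b) Consider any $\pi$-invariant chain that runs $T$ proposal steps from its current state and then moves to one of the visited states. Its gap is at most $64p/\mu$, however many evaluations it uses.*

The proof is in Appendix A. A long trajectory has many chances to leave the trap, but it then slides down the slope and loses order $\mu$ in log acceptance ratio at each step. Essentially only escapes in the last $O(1/\mu)$ steps survive the test.

We draw three conclusions. First, a high acceptance rate does not show that amortization is working. Second, choosing the endpoint more cleverly, as sequential proposal methods do, does not remove the obstruction. Third, the trap need not be rare: the proof shows that in (b) we may choose $p$ so that $\pi(0)=1/2$.

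## 5 BAMA

Theorem 1(b) shows that a better sampler must sometimes use more than one trajectory. Write the M-H test as $u+L_t\ge0$, where the *slack* $u$ is a standard exponential variable. BAMA (Algorithm 1) treats a narrow failure of this test as an ordinary rejection. After a failure by more than a margin $a$, it returns to the last state that would have passed and starts a fresh trajectory there.

Each trajectory has an independent geometric length $N$ with mean $T$:
$$\mathbf P(N=t)=\lambda(1-\lambda)^t,\qquad t\ge0,\qquad\lambda=1/(T+1).$$

**Algorithm 1: one iteration of BAMA**

1. **Given:** state $x$, mean length $T\ge1$, margin $a\in(0,\infty]$.
2. Sample $u\sim\mathrm{Exp}(1)$. Mark the state as *settled*.
3. Sample $N$ and run proposal steps $x=x_0,x_1,\dots,x_N$. Define
 $$u_t=u+U(x_0)-U(x_t)+\rho_1+\dots+\rho_t,$$
 but compute only $u_N$.
4. Take one of three actions.
 - **Accept** if $u_N\ge0$: set $(x,u)\leftarrow(x_N,u_N)$ and mark the state as settled.
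 - **Reject** if $-a\le u_N<0$: change nothing.
 - **Backtrack** if $u_N<-a$: compute $u_{N-1},u_{N-2},\dots$ until some $u_t\ge0$. Set $(x,u)\leftarrow(x_t,u_t)$ and mark the state as *unsettled*.
5. If the state is settled, return $x$. Otherwise go to line 3.

We call one pass through lines 3 and 4 a *round*. Backtracking needs no further correction.

**Theorem 2.** *Under (1), an iteration of BAMA ends almost surely from every state, and the resulting chain is reversible with respect to $\pi$.*

The proof is in Appendix B. It does not use Assumption 1, so a wrong guess for $\delta$ never causes bias.

**Connection to previous methods.** With $a=\infty$, BAMA is AMA with a geometric length. Backtracking after *every* failure would be too expensive, since ordinary failures are common. A positive margin makes backtracking a large deviation event. A small margin keeps the probability of a first-round rejection below $a$ from every state.

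### 5.1 Convergence Rate Analysis

We compare BAMA with $\bar G_T=\mathbf E[\bar G^N]$, which runs the baseline for $T$ steps on average and tests every one of them.

**Theorem 3.** *Let Assumption 1 hold with drift at most $\mu$, and let $G$ be the kernel of Algorithm 1. Suppose that either*

*(a) $a=\infty$ and $T(\mu+\delta^2)\le10^{-7}$, or*

*(b) $a=10^{-3}$ and $T\delta^2\le1$.*

*Then $\mathcal E_G(f)\ge10^{-3}\,\mathcal E_{\bar G_T}(f)$ for all $f\in L^2(\pi)$. In particular,*
$$\gamma(G)\ge10^{-3}\,\frac{T\bar\gamma}{1+T\bar\gamma}.$$

The proof is in Appendix C. Part (a) shows that AMA guarantees a saving of order $1/(\mu+\delta^2)$. With Theorem 1, this gives the first two rows of Table 1. Part (b) shows that backtracking removes the dependence on the drift.

### 5.2 Cost Analysis

From a bad state, $L_N$ can be of order $-\delta T$. From a stationary start it concentrates at the scale $\delta\sqrt T$, whatever the drift and however slowly the chain mixes. Backtracking is therefore rare.

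**Theorem 4.** *Let Assumption 1 hold, let $a=10^{-3}$, and suppose that*
$$\delta\sqrt{T+1}\,\log\big(4(T+1)\big)\le 1/3000 .$$
*An iteration started from $\pi$ uses, in expectation, at most $2$ new evaluations of $U$ and at most $2T$ proposal steps.*

The proof is in Appendix D. As $\delta\to0$, we may take $T$ of order $\delta^{-2}/\log^2(1/\delta)$. Theorems 3 and 4 then give the third row of Table 1. The number of cheap steps per relaxation time stays within a constant factor of the baseline's.

## 6 Lower Bounds for All Exact Samplers

An *exact sampler* is a randomized Markov transition rule that leaves $\pi\propto e^{-U}$ invariant for every energy $U$. It may know the proposal completely and use unlimited computation. It learns about $U$ only through evaluations at adaptively chosen states, and the value at its current state is free. It need not be reversible. In each family below, all instances share one proposal.

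### 6.1 Nearly Reversible Proposals

**Theorem 5.** *There is a universal constant $C$ such that the following holds for all $\delta\le1/4$ and integers $d\ge C/\delta^2$. There is a family of instances satisfying Assumption 1, with $1/d\le\bar\gamma\le2/d$, on which no exact sampler guarantees a saving greater than $C/\delta^2$.*

BAMA is therefore optimal up to a factor $O(\log^2(1/\delta))$, however slow the baseline is.

### 6.2 Nearly Skew-Reversible Proposals

Zhang et al. (2020a) also amortize skew-reversible chains. Here an involution $x\mapsto x^\perp$ preserves $\pi$, the defect is
$$\ell=\log\frac{\pi(y^\perp)P(y^\perp,x^\perp)}{\pi(x)P(x,y)},$$
and the baseline moves to $x^\perp$ on rejection.

**Theorem 6.** *There is a universal constant $C$ such that the following holds for all $\delta\le1/4$ and integers $d\ge C$. There is a family of skew instances, with $|\ell|\le\delta$ and $\delta/(Cd)\le\bar\gamma\le C\delta/d$, on which no exact sampler guarantees a saving greater than $C(\log d)/\delta$.*

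Taking $d=\lceil C/\delta\rceil$ gives the last row of Table 1. Intuitively, a skew-reversible chain can move ballistically, so its defects add up even at stationarity. Both theorems are proved in Appendix E.

## 7 Conclusion

Amortizing the M-H test over a single trajectory saves a factor of order $1/\delta$ in the worst case. Backtracking raises this to $\delta^{-2}$ up to logarithms, which is the limit for exact samplers.

These results concern the general amortization scheme. Theorem 1 does not say that AMAGOLD's particular leapfrog proposal attains the worst case. Assumption 1 is uniform over states, the cost in Theorem 4 is a stationary average, and our constants are too conservative to guide tuning. We do not know whether the factor $\log^2(1/\delta)$ can be removed.

# Appendix

## A Proof of Theorem 1

All our upper bounds on gaps use the following standard averaging argument. For vector-valued $f$, write $\mathrm{Var}\,f=\mathbf E|f-\pi f|^2$.

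**Lemma 1.** *Let $(X_t)$ be a stationary chain whose kernel $G$ has gap at least $\gamma>0$, and let $K=\lceil4/\gamma\rceil$. For every square-integrable vector-valued $f$,*
$$\mathrm{Var}\,f\le\frac1K\sum_{t=0}^{K-1}\mathbf E|f(X_t)-f(X_0)|^2 .$$
*The average value of $t$ in this sum is at most $2/\gamma$.*

*Proof.* Center $f$ and put $f_K=K^{-1}\sum_{t<K}G^tf$. Then $\gamma\|f_K\|\le\|(I-G)f_K\|\le2\|f\|/K$, so $\|f_K\|\le\|f\|/2$. The right side equals $2\|f\|^2-2\langle f,f_K\rangle\ge\|f\|^2$. Finally, $(K-1)/2\le2/\gamma$. ∎

Let $r=3e^{-\mu}\ge2$, so that $\pi(j)=\frac43p\,r^j\pi(0)$ for $j\ge1$. Put $\varepsilon=2e^{-\mu n}$. Take $n\ge2$ so large that $\varepsilon\le\min(p,1/T)$ and $\pi(0)\le1/n$.

**The baseline.** Moves from $i+1$ to $i$ are always accepted. Hence $\mathcal E_{\bar G}(f)=\sum_ic_i(f(i+1)-f(i))^2$ with $c_i=\pi(i+1)/4$. We have
$$c_i\ge\tfrac23p\,2^i\pi(0),\qquad c_i\ge\tfrac12\,2^{i-j}\pi(j)\quad(1\le j\le i).$$
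By Cauchy-Schwarz,
$$(f(j)-f(n))^2\le3\sum_{i\ge j}(3/2)^{i-j}(f(i+1)-f(i))^2 .$$
Multiplying by $\pi(j)$ and summing gives
$$\mathrm{Var}\,f\le3\Big(\frac3{2p}+8\Big)\mathcal E_{\bar G}(f)\le\frac{11}p\,\mathcal E_{\bar G}(f).$$
The test function $1_{\{0\}}$ gives $\bar\gamma\le p/(1-\pi(0))\le2p$.

**A drift inequality.** Let $P$ be the proposal kernel and $v(j)=e^{-\mu j}1_{j\ge1}$. Since $\frac34e^{-\mu}+\frac14e^{\mu}\le1-\mu/4$, and $Pv(n)\le\varepsilon$,
$$Pv\le(1-\mu/4)\,v+p\,1_{\{0\}}+\varepsilon.\tag{2}$$
We claim that each chain in the theorem leaves $0$ with probability at most $8p/\mu$ per iteration.

In (a), the exit probability for length $t$ is $P^tv(0)$. Iterating (2) bounds it by $4(p+\varepsilon)/\mu\le8p/\mu$ for every $t$.

In (b), let $\tau$ be the time at which the proposal chain $(X_t)$ hits $0$. By invariance, the flow out of $0$ equals the flow into $0$, which is at most $\sum_{j\ge1}\pi(j)\mathbf P_j(\tau\le T)$. Reversing paths with respect to $\tilde\pi$ shows that this sum equals $\pi(0)\sum_{t=1}^Ts_t$, where
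$$s_t=\mathbf E_0[v(X_t);\ X_1,\dots,X_t\ne0].$$
We have $s_1\le p$, and (2) gives $s_{t+1}\le(1-\mu/4)s_t+p\varepsilon$. Summing yields $\sum_{t\le T}s_t\le4p(1+T\varepsilon)/\mu\le8p/\mu$. This proves the claim.

**The gap.** Apply Lemma 1 to the corrected chain with $f=1_{\{0\}}$. The variance is at least $\pi(0)/2$, and the $t$-th term is at most $2\pi(0)\,t\cdot8p/\mu$. Hence $\gamma\le64p/\mu$.

**The rejection rate.** For any length $t$, the stationary rejection probability of AMA is at most
$$\mathbf E(L_t)_-\le\mu\,\mathbf E_\pi(n-X_0)\le\mu\Big(\sum_ii2^{-i}+n\pi(0)\Big)\le3\mu .$$

Part (b) and the baseline bounds used only $\varepsilon\le1/T$ and $\pi(0)\le1/2$. For these we may instead fix a large $n$ first and then choose $p$ so that $\pi(0)=1/2$. ∎

## B Proof of Theorem 2

Add the slack to the state. For $z=(x,u)\in\Theta\times\mathbb R$, let $\hat P$ be the kernel $(x,u)\mapsto(Y,u+\ell)$, and set
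$$m(dz)=\pi(dx)\,e^{-u}du,\qquad A=\{u\ge0\}.$$
The restriction of $m$ to $A$ is the probability measure $\pi\otimes\mathrm{Exp}(1)$.

**Lemma 2.** *The kernel $\hat P$ is reversible for $m$.*

*Proof.* For $\Psi\ge0$, substitute $v=u+\ell$ and then use (1):
$$\begin{aligned}\int\mathbf E\,\Psi\big((X,u),(Y,u+\ell)\big)e^{-u}du&=\int\mathbf E\big[e^\ell\,\Psi\big((X,v-\ell),(Y,v)\big)\big]e^{-v}dv\\&=\int\mathbf E\,\Psi\big((Y,v+\ell),(X,v)\big)e^{-v}dv.\qquad∎\end{aligned}$$

Let $R=\mathbf E[\hat P^N]$. This kernel is also reversible for $m$, and it is the inverse of
$$\Lambda=I+T(I-\hat P).$$
Define
$$\nu_0=1_A,\qquad\nu_1(z)=(T+1)\,1_A(z)\,\mathbf P_z\big(N\ge1,\ u_1,\dots,u_N<0,\ u_N<-a\big),$$
$$\nu=\nu_0+\nu_1,\qquad h=R\nu,\qquad k=R\,1_{\{-a\le u<0\}} .$$

Consider a trajectory from any $z$. Since $N$ is memoryless, the probability that it ends below $-a$, with its last visit to $A$ at time $t$ and in $dw$, is
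$$\lambda(1-\lambda)^t\,\hat P^t(z,dw)\,\nu_1(w).$$
The sum over $t$ is $R(z,dw)\nu_1(w)$. Thus $h(z)$ is the probability that the trajectory either ends in $A$, or visits $A$ and ends below $-a$. In particular,
$$0\le h\le1\ \text{ everywhere},\qquad h=1-k\ge\lambda\ \text{ on }A.\tag{3}$$

Label settled states by $0$ and unsettled states by $1$. A round moves from $(z,i)$ to $(dw,j)$ with probability $R(z,dw)\nu_j(w)$, and holds with the remaining probability $k(z)$. The measure
$$\nu_i(z)\,m(dz)R(z,dw)\,\nu_j(w)$$
is symmetric. So the chain of rounds is reversible for the finite measure $\nu_i(z)m(dz)$.

Every round has $N=0$, and therefore accepts, with probability $\lambda$. Hence an iteration ends almost surely. It is the first return of the chain of rounds to the settled states. Summing detailed balance over return paths shows that this return kernel is reversible for $m|_A$. Integrating out $u$ proves the theorem. ∎

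## C Proof of Theorem 3

By the spectral theorem and $\bar G_T=(I+T(I-\bar G))^{-1}$,
$$\mathcal E_{\bar G_T}(f)=\min_{\bar g}\ \big\{\|f-\bar g\|_\pi^2+T\,\mathcal E_{\bar G}(\bar g)\big\}.\tag{4}$$
We construct a function $\bar g$ for which the expression in braces is at most $740\,\mathcal E_G(f)$. Both Dirichlet forms are continuous on $L^2(\pi)$, so we may assume that $f$ is bounded.

### C.1 Consequences of the Hypotheses

Put $\alpha=10^{-3}$ and $\kappa=\sup_x\mathbf E_x[\ell^2e^{|\ell|}]$. For $t\ge0$,
$$\cosh t-1=2\sinh^2(t/2)\ge\tfrac12t^2\cosh^2(t/4)\ge\tfrac14t^2e^{t/4}.$$
Taking $t=|\ell|/\delta$ gives
$$\kappa\le4\delta^2\le4/T.\tag{5}$$

Next, for every $x$,
$$\int_0^\infty k(x,u)\,du=\mathbf E_x\min\big(a,(L_N)_-\big)\le\alpha.\tag{6}$$
This is immediate in case (b). In case (a), split $L_N$ into its conditional means and a martingale. This gives $\mathbf E_x|L_N|\le\mu T+2\delta\sqrt T\le\alpha$.

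### C.2 The Dirichlet Form of BAMA

Write $\iint$ for integration against the symmetric measure $m(dz)\hat P(z,dz')$. A prime denotes evaluation at $z'$. Define
$$\mathcal D(v)=\tfrac12\iint hh'\,(v'-v)^2 .$$
The functions $\nu$ and $h$ are bounded and $m$-integrable. Expanding the square and using $\Lambda h=\nu$ gives, for bounded $v$,
$$\langle hv,\Lambda(hv)\rangle_m=T\,\mathcal D(v)+\int\nu hv^2\,dm.\tag{7}$$

**Lemma 3.** *There is a bounded function $g$ on $\Theta\times\mathbb R$ such that*
$$\mathcal E_G(f)=T\,\mathcal D(g)+W_0,\qquad W_0=\int_Ah\,(f-g)^2\,dm .$$

*Proof.* For $z\in A$, let $F(z)$ be the expected value of $f$ at the output, starting from $z$ unsettled. Define $g=R(\nu_0f+\nu_1F)/h$, with $g=0$ where $h=0$. Then $|g|\le\sup|f|$.

Conditioning on the first round gives $F=hg+kF$ on $A$. By (3), $F=g$ on $A$. From a settled $z$, the expected output is $hg+kf$. Therefore
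$$\mathcal E_G(f)=\int_Ahf(f-g)\,dm=W_0+\int_Ahg(f-g)\,dm .$$
Since $\Lambda(hg)=\nu_0f+\nu_1g$, identity (7) shows that the last integral is $T\,\mathcal D(g)$. ∎

The weight $h$ in $\mathcal D$ can be tiny for some values of $u$. By (6), for each $x$ those values occupy a set of small length. We will average over $u$, and the next lemma controls the error caused by the variation of $h$.

### C.3 A Hardy Inequality

**Lemma 4.** *For bounded $\xi$ vanishing outside $A$,*
$$J(\xi):=\iint_{z,z'\in A,\ h'<h}\xi^2\,\frac{(h-h')^2}{k'}\ \le\ 8\,\mathcal D(\xi)+\frac8T\int\nu h\xi^2\,dm .$$

*Proof.* For $\varepsilon>0$, let $\tilde k=k+\varepsilon$, $\Phi=(h\tilde k)^{1/2}$ and $v=h\xi$. On $A\times A$ we have $2vv'\le v^2\Phi'/\Phi+v'^2\Phi/\Phi'$. By symmetry,
$$\langle v,\Lambda v\rangle_m\ge\int_Av^2\,\frac{\Lambda\Phi}{\Phi}\,dm .$$
For $z\in A$, put $r=(h'/h)^{1/2}$ and $s=(\tilde k'/\tilde k)^{1/2}$. The identity $2(1-rs)=(1-r^2)+(1-s^2)+(s-r)^2$ gives
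$$\frac{\Lambda\Phi}\Phi=\frac{\Lambda h}{2h}+\frac{\Lambda\tilde k}{2\tilde k}+\frac T2\,\mathbf E_z(s-r)^2\ge\frac T2\,\mathbf E_z(s-r)^2,$$
because $\Lambda h\ge0$ and $\Lambda\tilde k\ge0$.

Suppose that $z,z'\in A$ and $h'<h$. Then $\tilde k'-\tilde k=h-h'$ and $r<1<s$. Hence
$$s-r\ge\frac{1-s^{-2}}2+\frac{1-r^2}2=\frac{h-h'}2\Big(\frac1{\tilde k'}+\frac1h\Big)\ge\frac{h-h'}{2h\tilde k'},$$
where the last step uses $h+\tilde k'\ge1$. Let $\varepsilon\to0$ and use $k'\le1$. We obtain $\langle v,\Lambda v\rangle_m\ge TJ(\xi)/8$, and (7) finishes the proof. ∎

### C.4 Averaging Out the Slack

Let $\eta(u)=\min(u_+,1)$, and write $\langle\!\langle v\rangle\!\rangle=\int_{\mathbb R}v\,e^{-u}du$. Note that $\langle\!\langle\eta\rangle\!\rangle=1-1/e$. Define
$$\bar g(x)=\frac{\langle\!\langle\eta hg\rangle\!\rangle}{\langle\!\langle\eta h\rangle\!\rangle},\qquad\psi=g-\bar g,\qquad\xi=\eta\psi,\qquad W=\int_Ah\psi^2\,dm .$$
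By (3) and (6), the denominator is at least $1/2$. Jensen's inequality gives
$$\|f-\bar g\|_\pi^2\le2W_0,\qquad W\le2W_0+2\|f-\bar g\|_\pi^2\le6W_0.\tag{8}$$

It remains to bound $\bar{\mathcal E}:=\mathcal E_{\bar G}(\bar g)$, which is finite because $\bar g$ is bounded.

Let $\mathbf E^+$ denote expectation over a proposal step from $\pi$, weighted by $1_{\ell>0}+\frac121_{\ell=0}$. For such a step $(x,y,\ell)$, put
$$z=(x,u),\qquad z'=(y,u+\ell),\qquad\Delta=\bar g(y)-\bar g(x).$$
By Lemma 2, every symmetric $\Psi(z,z')\ge0$ satisfies $\mathbf E^+\langle\!\langle\Psi\rangle\!\rangle=\frac12\iint\Psi$. Taking $\Psi=1_A1_A'\Delta^2$ and using $\langle\!\langle1_A1_A'\rangle\!\rangle=\min(1,e^\ell)$ shows that $\bar{\mathcal E}=\mathbf E^+\Delta^2$.

Fix a step with $\ell\ge0$. Then $0\le\eta'-\eta\le\ell\,1_A'$, and both $z$ and $z'$ lie in $A$ wherever $\eta>0$. By the definition of $\bar g$, we have $\langle\!\langle\eta h\psi\rangle\!\rangle=\langle\!\langle\eta'h'\psi'\rangle\!\rangle=0$. Subtracting these equations and using $\psi'-\psi=g'-g-\Delta$ gives
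$$\Delta\,\langle\!\langle\eta\,(h\wedge h')\rangle\!\rangle=I_1+I_2+I_3,$$
where
$$\begin{aligned}I_1&=\langle\!\langle\eta\,(h\wedge h')(g'-g)\rangle\!\rangle,\\ I_2&=\langle\!\langle(\eta'-\eta)\,h'\psi'\rangle\!\rangle,\\ I_3&=\langle\!\langle\eta\,(h'-h)_+\psi'\rangle\!\rangle-\langle\!\langle\eta\,(h-h')_+\psi\rangle\!\rangle .\end{aligned}$$
By (6), the coefficient of $\Delta$ is at least $1-1/e-2\alpha\ge1/2$. Cauchy-Schwarz gives
$$I_1^2\le\langle\!\langle hh'(g'-g)^2\rangle\!\rangle,\qquad I_2^2\le\ell^2e^\ell\,\langle\!\langle1_A'h'\psi'^2\rangle\!\rangle .$$
For $I_3$ we apply Cauchy-Schwarz with weights $k$ and $k'$, and use (6) and $\eta\le\eta'$:
$$I_3^2\le2\alpha\,\Big\langle\!\!\Big\langle1_A1_A'\Big(\xi'^2\frac{(h'-h)_+^2}{k}+\xi^2\frac{(h-h')_+^2}{k'}\Big)\Big\rangle\!\!\Big\rangle ,$$
with $0/0=0$. Taking $\mathbf E^+$ and using Lemma 2 yields
$$\bar{\mathcal E}\le12\big(\mathcal D(g)+\kappa W+2\alpha J(\xi)\big).\tag{9}$$

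We now bound the two terms in Lemma 4. From $\xi'-\xi=\eta(g'-g)-\eta\Delta+(\eta'-\eta)\psi'$, we get
$$\mathcal D(\xi)\le3\big(\mathcal D(g)+\bar{\mathcal E}+\kappa W\big).$$
The event defining $\nu_1(x,u)$ requires the first defect to be below $-u$. By Markov's inequality and (5),
$$\eta^2\nu_1\le(T+1)\,u^2\,\mathbf P_x(\ell<-u)\le(T+1)\kappa\le8\qquad(u\ge0).$$
Hence $\int\nu h\xi^2\,dm\le9W$. Lemma 4 and (5) give
$$J(\xi)\le24\,\mathcal D(g)+24\,\bar{\mathcal E}+168\,W/T .$$

Substitute this into (9). The coefficient of $\bar{\mathcal E}$ on the right is $576\alpha<1$, so that term can be absorbed:
$$T\bar{\mathcal E}\le30\,T\mathcal D(g)+123\,W .$$
By (8) and Lemma 3,
$$\|f-\bar g\|_\pi^2+T\bar{\mathcal E}\le30\,T\mathcal D(g)+740\,W_0\le740\,\mathcal E_G(f).$$
Together with (4), this proves the comparison. The gap bound follows because $\gamma(\bar G_T)=T\bar\gamma/(1+T\bar\gamma)$. ∎

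## D Proof of Theorem 4

**Lemma 5.** *If $s\ge0$ and $(s+\frac12)^2\delta^2\le\lambda/2$, then $\mathbf E_\pi e^{-sL_N}\le2$.*

*Proof.* Put $\omega=s+\frac12$. Since $\omega\delta\le1$, the power series of $\cosh$ and Assumption 1 give $\mathbf E_x\cosh(\omega\ell)\le1+\omega^2\delta^2\le1+\lambda/2$.

By (1), the law of a stationary step weighted by $e^{\ell/2}$ is invariant under $(X,Y,\ell)\mapsto(Y,X,-\ell)$. For bounded $\phi\ge0$, we use this symmetry twice, together with
$$2\phi(X)\phi(Y)\le\phi(X)^2e^{-\ell/2}+\phi(Y)^2e^{\ell/2},$$
to obtain
$$\begin{aligned}\mathbf E\big[\phi(X)\phi(Y)e^{-s\ell}\big]&=\mathbf E\big[e^{\ell/2}\phi(X)\phi(Y)\cosh(\omega\ell)\big]\\&\le\mathbf E\big[\phi(X)^2\cosh(\omega\ell)\big]\le(1+\lambda/2)\|\phi\|_\pi^2 .\end{aligned}$$

Take $\phi(x)=\mathbf E_x[e^{-sL_N};N\le n]$, which is bounded. It satisfies $\phi(x)\le\lambda+(1-\lambda)\mathbf E_x[e^{-s\ell}\phi(Y)]$. Multiplying by $\phi(x)$ and integrating gives
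$$\|\phi\|_\pi^2\le\lambda\|\phi\|_\pi+(1-\lambda/2)\|\phi\|_\pi^2 .$$
So $\pi\phi\le\|\phi\|_\pi\le2$. Let $n\to\infty$. ∎

The hypothesis of the theorem allows $s=2000\log(4(T+1))$. Hence
$$p_a:=\mathbf P_\pi(L_N<-a)\le2e^{-sa}=\frac1{8(T+1)^2}.$$

The first round uses one evaluation, plus at most $N$ more if it backtracks. Backtracking requires $L_N<-a$. Since $\mathbf EN^2\le2(T+1)^2$, the expected cost of this round is at most $1+(2(T+1)^2p_a)^{1/2}\le3/2$.

The chain of rounds has invariant measure $\nu_i(z)m(dz)$, and the settled states have mass $1$. By Kac's return time formula, the expected number of further rounds is $\int\nu_1\,dm\le(T+1)p_a$. Given the past, each such round costs at most $T+1$ evaluations in expectation. The total is at most $3/2+1/8<2$.

Each round takes $T$ proposal steps in expectation, so the expected number of steps is at most $T(1+(T+1)p_a)\le2T$. ∎

## E Proof of Results in Section 6

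Both families have a finite state space, a position map $\vartheta:\Theta\to[-1,1]^d$, and energies $U_b=-b\cdot\vartheta$ indexed by $b\in\mathbb R^d$. Let $\pi_b$ be the corresponding target.

For $\sigma\in(0,1]$, draw $(b,X_0)$ with joint density proportional to $\exp(b\cdot\vartheta(x)-|b|^2/2\sigma^2)$. Then $X_0\sim\pi_b$ given $b$. Completing the square shows that
$$b=\sigma^2\vartheta(X_0)+\sigma w,\qquad w\sim\mathcal N(0,I)\ \text{independent of }X_0.\tag{10}$$

**Lemma 6.** *Suppose that $\sigma^2d\ge192$. Let $\mathcal B\subset\mathbb R^d$ satisfy $\mathbf P(b\notin\mathcal B)\le2/d$ and $\mathrm{Var}_{\pi_b}\vartheta\ge d/4$ for all $b\in\mathcal B$. Suppose that, for every $b\in\mathcal B$, an exact sampler has gap at least $\gamma>0$ and uses at most $q$ expected evaluations per stationary iteration. Then $\gamma\le128\,q/(\sigma^2d)$.*

*Proof.* Run $t$ iterations from $X_0$. Let $\Pi$ be the orthogonal projection onto the span of the positions of all evaluated states, including $X_0$. Its rank never exceeds $d$, so
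$$\mathbf E\,\mathrm{rank}\,\Pi\le1+tq+d\cdot\frac2d=3+tq .$$

By (10), each evaluation reveals one linear functional of $w$. Orthonormalize the queried directions in order. Whether there is another new direction, and which one it is, depends only on $X_0$, the sampler's randomness and the earlier answers. By rotation invariance, each newly revealed coordinate of $w$ is standard normal given the past, and the unrevealed component remains a centered Gaussian. If $\mathcal F$ is the full transcript, it follows that
$$\mathbf E[w\mid\mathcal F]=\Pi w,\qquad\mathbf E|\Pi w|^2=\mathbf E\,\mathrm{rank}\,\Pi .$$

Let $\Delta=\vartheta(X_t)-\vartheta(X_0)$, which is $\mathcal F$-measurable. By exactness, $X_t$ and $X_0$ have the same law given $b$. So $\mathbf E[b\cdot\Delta]=0$ and $\mathbf E|\vartheta(X_t)|^2=\mathbf E|\vartheta(X_0)|^2$. With (10), these give
$$\mathbf E|\Delta|^2=-2\,\mathbf E[\vartheta(X_0)\cdot\Delta]=\frac2\sigma\,\mathbf E[w\cdot\Delta]=\frac2\sigma\,\mathbf E[\Pi w\cdot\Delta].$$
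By Cauchy-Schwarz, $\mathbf E|\Delta|^2\le4(3+tq)/\sigma^2$.

Apply Lemma 1 for each $b\in\mathcal B$ and average over $b$. Since $\mathbf P(b\in\mathcal B)\ge1/2$,
$$\frac d8\le\frac4{\sigma^2}\Big(3+\frac{2q}\gamma\Big).$$
The claim follows because $3\le\sigma^2d/64$. ∎

### E.1 Proof of Theorem 5

Let $\Theta=\{-1,1\}^d$ and $\vartheta(x)=x$. The proposal flips a uniformly chosen coordinate $i$, so $\ell=-2b_ix_i$. The baseline is the average of $d$ two-state chains acting on separate coordinates. Hence
$$\bar\gamma=\frac1d\min_i\big(1+e^{-2|b_i|}\big)\in\Big[\frac1d,\frac2d\Big].$$
The family is indexed by the set on which Assumption 1 holds,
$$\mathcal B=\Big\{b:\ \frac1d\sum_i\cosh(2b_i/\delta)\le2\Big\}.$$
On $\mathcal B$ we have $|b|^2\le d\delta^2/2$, so $\mathrm{Var}\,\vartheta=\sum_i(1-\tanh^2b_i)\ge d/4$.

Take $\sigma=\delta/4$. Since $|x|^2$ is constant on $\Theta$, the state $X_0$ is uniform, and by (10) the $b_i$ are independent. Each $\cosh(2b_i/\delta)$ has mean $e^{1/8}\cosh(\sigma/2)\le1.14$ and second moment $\frac12(1+e^{1/2}\cosh\sigma)\le1.33$. Chebyshev's inequality gives $\mathbf P(b\notin\mathcal B)\le2/d$.

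A sampler that guarantees saving $S$ has gap at least $Sq/d$ throughout $\mathcal B$. For $d\ge3072/\delta^2$, Lemma 6 gives $S\le2048/\delta^2$. ∎

### E.2 Proof of Theorem 6

We subdivide each edge of the cube into $M=\lceil2/\delta\rceil$ pieces. Let $x^i$ denote $x$ with coordinate $i$ flipped. A state is a triple $(x,i,j)$ with $x\in\{-1,1\}^d$, $1\le i\le d$ and $0\le j\le M$. Set
$$\vartheta(x,i,j)=x+\frac jM(x^i-x),\qquad(x,i,j)^\perp=(x^i,i,M-j).$$
The proposal increases $j$ by one if $j<M$. From $(x,i,M)$ it moves to $(x^i,i',0)$ with $i'$ uniform.

The involution preserves $\vartheta$, and $P(s,s')=P(s'^\perp,s^\perp)$ for all states $s,s'$. So the defect is $b\cdot(\vartheta(s')-\vartheta(s))$. Let $\mathcal B=\{\|b\|_\infty\le1\}$. On this set $|\ell|\le2/M\le\delta$.

**Any sampler.** Take $\sigma=1/(4\sqrt{\log d})$. By (10), $b\notin\mathcal B$ requires $|w_i|>2\sqrt{\log d}$ for some $i$, which has probability at most $2/d$. For $b\in\mathcal B$, given $(i,j,x_i)$, each of the other $d-1$ coordinates has variance at least $1-\tanh^21>0.4$. Thus $\mathrm{Var}\,\vartheta\ge d/4$. For large $d$, Lemma 6 gives
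$$\gamma\le2048\,q\,(\log d)/d.\tag{11}$$

**The baseline.** Fix $b\in\mathcal B$. In $t$ steps, $\vartheta$ moves by at most $2t/M$ in the $1$-norm, so its squared Euclidean displacement is at most $4t/M$. Lemma 1 gives $\bar\gamma\le32/(Md)$.

For the matching lower bound, let $\lesssim$ hide universal constants. Each cube edge carries $2(M+1)$ states, whose probabilities agree within a factor $e^2$. Two of them lie in $V=\{j=0\}$. Let $\pi_V$ be $\pi_b$ conditioned on $V$, and let $\tau$ be the first positive time at which the baseline is in $V$.

A rejection can occur only while the energy is increasing. After a rejection the chain moves in the opposite direction and is not rejected again on that edge. Before time $\tau$ it therefore stays on one edge and visits no state twice.

Given $f$, put $\varphi=(I-\bar G)f$ and $\hat f(s)=\mathbf E_sf(X_\tau)$. Then
$$|f(s)-\hat f(s)|=\Big|\mathbf E_s\sum_{t<\tau}\varphi(X_t)\Big|\le\sum_{s'\text{ on the edge of }s}|\varphi(s')| .$$
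By Cauchy-Schwarz and the comparability of probabilities along an edge,
$$\|f-\hat f\|_{\pi_b}+\|f-\hat f\|_{\pi_V}\lesssim M\|\varphi\|_{\pi_b}.\tag{12}$$

Subtract a constant so that $\pi_Vf=0$, and let $f_0(x)$ be the average of $f(x,i,0)$ over $i$. From $(x,i,0)$, the chain crosses its edge with probability $\min(1,e^{-2b_ix_i})$ and otherwise returns to $x$. It then picks a fresh direction. So the average over $i$ of $(f-\hat f)(x,i,0)$ is $(I-H)f_0(x)$, where $H$ is the baseline of Section E.1. Its gap is at least $1/d$, and (12) gives
$$\|f_0\|_{\pi_V}\lesssim dM\|\varphi\|_{\pi_b}.$$

At every state, $\hat f$ is a convex combination of the values of $f_0$ at the two ends of the edge. Hence $\|\hat f\|_{\pi_b}\lesssim\|f_0\|_{\pi_V}$. Using (12) once more,
$$(\mathrm{Var}_{\pi_b}f)^{1/2}\le\|f\|_{\pi_b}\lesssim dM\,\|(I-\bar G)f\|_{\pi_b}.$$

Thus $\bar\gamma$ is of order $\delta/d$, uniformly on $\mathcal B$. By (11), any guaranteed saving is at most $C(\log d)/\delta$. ∎
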